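# A Sharp Threshold for the Long-Time Stability of Approximate Bayesian Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when small incremental approximation errors guarantee a small learning error, for every approximate method and over an unbounded horizon. The setting is state estimation with Lipschitz dynamics, linear observations, and Gaussian noise. For observable systems whose dynamics are linear up to a bounded term, the answer depends on one explicit operator norm $\kappa$.

If $\kappa\le1$, every method with incremental errors at most $\epsilon$ in total variation has mean learning error $O(\epsilon\log\log(1/\epsilon))$, uniformly in time, and this order is attained. If $\kappa>1$, some method almost surely loses the true posterior forever, although its incremental errors are arbitrarily small and decay exponentially. Its errors are small simultaneously in the total variation, Hellinger, and Wasserstein distances and in both Kullback–Leibler divergences. This failure occurs for exponentially stable Kalman filters, and for every observable, partially observed system with bi-Lipschitz dynamics.

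We also characterize learning error decay in all observable systems. When the incremental errors vanish, the learning error vanishes if and only if the method's own evidence terms stay away from zero in probability.

## 1 Introduction

A method for Bayesian sequential learning (BSL) may run indefinitely, but its designer controls only one step at a time. Let $P_k=F_k(P_{k-1})$ be the exact posteriors, let $Q_k$ be the output of the method, and let $Q_k^*=F_k(Q_{k-1})$. Following Wang and Gorodetsky (2025), we call $d(Q_k,Q_k^*)$ the *incremental approximation error* and $d(P_k,Q_k)$ the *learning error*. They proved that every method satisfies

$$d_{TV}(P_k,Q_k)\le\sum_{j=1}^k\Big(\prod_{i=j+1}^k\frac{C_i}{Z_i(Q_{i-1})}\Big)d_{TV}(Q_j,Q_j^*),\tag{1}$$

where $Z_i(Q_{i-1})$ is the evidence and $C_i$ is its supremum over priors. Each factor is at least one, so the bound never decreases. They asked under which conditions the learning error of general methods decays.

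The usual explanation of good long-time behavior is filter stability: the exact recursion forgets its initial condition, so it should also forget each approximation error. This is a theorem under strong mixing conditions, but those conditions exclude even standard linear Gaussian models. We consider three questions for data generated by the model.

**QUESTION 1 (long-time stability):** For which systems do small incremental errors force a small learning error at all times, for every method?

**QUESTION 2 (error amplification):** For these systems, how large is the worst learning error?

**QUESTION 3 (learning error decay):** When do vanishing incremental errors give a vanishing learning error, and can this be recognized without the exact posterior?

### 1.1 Contributions

1. (**A sharp threshold**) Theorem 5 answers Question 1 for observable systems that are linear up to a bounded term. Stability holds exactly when $\kappa\le1$, including the critical case.

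2. (**Divergence under partial observation**) Theorem 3 and Corollary 4 show that filter stability does not imply stability with respect to incremental errors. For observable, partially observed systems with bi-Lipschitz dynamics, no nontrivial time-uniform bound in terms of these errors exists.

3. (**The exact order of amplification**) Theorem 2 gives the bound $\epsilon\log\log(1/\epsilon)$ for a class of nonlinear, possibly unstable systems. It also gives a matching lower bound for the invertible linear Gaussian systems in the class.

4. (**A necessary and sufficient condition for decay**) Theorem 1 answers Question 3 on both sides of the threshold. What matters is that the individual factors in (1) stay bounded in probability. Their product may grow.

### 1.2 Related work

#### 1.2.1 Time-uniform error bounds

Under mixing conditions, local errors do not accumulate (Boyen and Koller, 1998; Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). On unbounded spaces, uniform bounds are known for particular truncation schemes (Heine and Crisan, 2008; Crisan et al., 2020). González et al. (2026) treat misspecified dynamics, assuming an averaged contraction of the recursion.

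The closest work is Del Moral and Gerber (2026). They allow arbitrary local errors and unstable dynamics, and obtain a bound of order $\epsilon\log(1/\epsilon)$ for fixed observation sequences that satisfy a compatibility condition. As they note, data generated by the model satisfy that condition only on finite horizons. Appendix A gives a comparison.

Van Handel (2009a) proves time-average consistency for ergodic signals, assuming tightness of the approximate filters. Theorem 1 is in the same spirit, but needs neither ergodicity nor time averaging, and its condition concerns a computable scalar. Kelly and Stuart (2019) prove signal tracking for the optimal particle filter under a contraction condition in some norm. Assumption SE.N below is of this type, with a prescribed norm.

#### 1.2.2 Divergence results

Small roundoff errors can make a geometrically ergodic Markov chain transient (Roberts et al., 1998), and van Handel (2009a) cites this phenomenon as a warning for filtering. Divergence has been proved for some ensemble Kalman filters (Kelly et al., 2015) and for diffusion Monte Carlo with unstable dynamics (Caffarel et al., 2024). Those two results concern specific algorithms and do not require the incremental errors to remain small.

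#### 1.2.3 Techniques taken from earlier work

Lemma 8 uses the classical reverse martingale representation of the filter (see van Handel, 2009b) and a variance argument related to Kim and Mehta (2023). Lemma 13 is a version of the linear accumulation bound of McAllester and Singh (1999). Its last step is the averaged Bayes estimate used by McDonald and Yüksel (2020). We prove both lemmas in the form needed.

### 1.3 Organization of the paper

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses their mechanism and scope. Sections 5 and 6 give an application and examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, $f^i$ for the $i$-th iterate of $f$, and $\wedge$ for the minimum. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the model and may change between occurrences.

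### 2.2 Definitions

We use the distances

$$d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad d_H^2(\mu,\nu)=\tfrac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2,$$

$$W_1(\mu,\nu)=\inf\mathbb E|U-U'|,\qquad d_\circ(\mu,\nu)=\inf\mathbb E[1\wedge|U-U'|],$$

where the infima are over couplings. For any point $x_0$, they satisfy

$$d_\circ\le d_{TV}\wedge W_1,\qquad d_H^2\le d_{TV}\le d_H\sqrt{2-d_H^2},\qquad W_1(\mu,\nu)\le\int|x-x_0|\,d|\mu-\nu|.\tag{2}$$

Thus a hypothesis on $d_\circ$ covers the other three distances.

### 2.3 Problem statement

Consider the system

$$X_k=f(X_{k-1})+\xi_k\in\mathbb R^{d_x},\qquad Y_k=HX_k+\eta_k\in\mathbb R^{d_y}.\tag{3}$$

The map $f$ is Lipschitz. The variables $X_0\sim P_0$, $\xi_k\sim\mathcal N(0,\Sigma)$, and $\eta_k\sim\mathcal N(0,\Gamma)$ are independent. The matrices $\Sigma,\Gamma$ are positive definite, and $\mathbb Ee^{c|X_0|^2}<\infty$ for some $c>0$. Let $T$ be the transition kernel of $(X_k)$, and set

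$$S=H\Sigma H^\top+\Gamma,\qquad K=\Sigma H^\top S^{-1},\qquad J=I-KH,\qquad \|z\|_H=|S^{-1/2}Hz|.$$

Put $u_k(x)=|S^{-1/2}(Y_k-Hf(x))|$ and $c_S=\det(2\pi S)^{-1/2}$. The evidence of a prior $\mu$ is

$$Z_k(\mu)=c_S\int e^{-u_k^2/2}\,d\mu.$$

Completing the square shows that the posterior $F_k\mu$ is the law, for fixed data, of

$$Jf(x)+KY_k+\zeta,\qquad x\sim w\propto e^{-u_k^2/2}\mu,\qquad \zeta\sim\mathcal N\big(0,(\Sigma^{-1}+H^\top\Gamma^{-1}H)^{-1}\big),\tag{4}$$

with $x$ and $\zeta$ independent. We write $F_{j:k}=F_k\circ\cdots\circ F_j$.

**Definition (Methods and worst-case learning error).** A *method* is a sequence of probability measures $Q_k$, depending measurably on $Y_{1:k}$, with $Q_0=P_0$. It is *$(d,\epsilon)$-accurate* if $d(Q_k,Q_k^*)\le\epsilon$ for all $k\ge1$ and all data. We set

$$\mathcal E_d(\epsilon)=\sup_{(d,\epsilon)\text{-accurate methods}}\ \sup_{k\ge1}\ \mathbb E\,d(P_k,Q_k).$$

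Upper bounds on $\mathcal E_d$ extend to randomized methods that are accurate for every seed, by conditioning on the seed.

## 3 Main results

### 3.1 Assumptions

**Assumption SE.O (Observability at large scales).** There are $\ell\ge1$ and $C$ such that, for all $x,x'$,

$$|f(x)-f(x')|\le C\Big(1+\sum_{i=1}^\ell|Hf^i(x)-Hf^i(x')|\Big).$$

**Assumption SE.N (Non-expansion).** There is a subspace $V$ with $V\cap\ker H=\{0\}$ and $\sup_x\operatorname{dist}(f(x),V)<\infty$, such that

$$\|f(x+Jz)-f(x)\|_H\le\|z\|_H+C\qquad\text{for all }x\in\mathbb R^{d_x},\ z\in V.$$

**Remark.** Since $\|\cdot\|_H$ is a norm on $V$, Assumption SE.N implies SE.O with $\ell=1$. If $H=I$, $\Sigma=\sigma_x^2I$, and $\Gamma=\sigma_y^2I$, then SE.N holds whenever $\operatorname{Lip}(f)\le1+\sigma_x^2/\sigma_y^2$.

For the last assumption, define the *misfit* $m$ and the noise-free update $\Psi$ of a pair (true state, estimate):

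$$m(x,x')=\|f(x')-f(x)\|_H,\qquad \Psi(x,x')=\big(f(x),\ f(x)+J(f(x')-f(x))\big).$$

**Assumption SE.E (Expansion).** There are $\lambda>1$, $M\ge1$, $n_0\ge1$, and $R_*$ with the following property. For every $x$ and $R\ge R_*$, there are $x^\circ,x'\in B(x,MR)$ and $1\le n\le n_0$ such that

$$m(x,x^\circ)\ge\lambda R,\qquad m(x,x')\le R,\qquad m(\Psi^n(x,x'))\ge\lambda R.$$

The main requirement is on $x'$: it predicts the next observation better than its update predicts a later one.

### 3.2 Learning error decay and the evidence

**Theorem 1 (Evidence criterion).** *Suppose SE.O holds. For any method with $d_\circ(Q_k,Q_k^*)\to0$ in probability, the following are equivalent:*

*(i) $d_\circ(P_k,Q_k)\to0$ in probability;*

*(ii) $d_{TV}(P_k,Q_k^*)\to0$ in probability;*

*(iii) $\lim_{t\downarrow0}\sup_k\mathbb P\big(Z_k(Q_{k-1})\le t\big)=0$.*

**Proof.** See Appendix C.

### 3.3 Time-uniform learning error bounds

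**Theorem 2 (Stability).** *Suppose SE.N holds. There is $\epsilon_0>0$ such that the following statements hold for $0<\epsilon\le\epsilon_0$.*

*(a) Every $(d_\circ,\epsilon)$-accurate method satisfies*

$$\sup_k\mathbb E\,d_{TV}(P_k,Q_k^*)\le C\epsilon\log\log\tfrac1\epsilon,\qquad \sup_k\mathbb E\,W_1(P_k,Q_k^*)\le C\epsilon\sqrt{\log\tfrac1\epsilon}\,\log\log\tfrac1\epsilon.$$

*In particular, $\mathcal E_{d_{TV}}(\epsilon)\le C\epsilon\log\log(1/\epsilon)$, and $\mathcal E_d(\epsilon)\to0$ as $\epsilon\to0$ for $d=d_H$ and $d=W_1$.*

*(b) Every such method satisfies condition (iii) of Theorem 1.*

*(c) If $f(x)=Ax$ with $A$ invertible, and $P_0$ is Gaussian, then $\mathcal E_{d_{TV}}(\epsilon)\ge c\,\epsilon\log\log(1/\epsilon)$.*

**Proof.** See Appendix D.

### 3.4 Divergence with arbitrarily small incremental errors

Let $e_k$ be the largest of the five quantities

$$d_{TV}(Q_k,Q_k^*),\quad d_H(Q_k,Q_k^*),\quad W_1(Q_k,Q_k^*),\quad KL(Q_k\|Q_k^*),\quad KL(Q_k^*\|Q_k).$$

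**Theorem 3 (Divergence).** *Suppose SE.O and SE.E hold. For every $\epsilon>0$ there is a method with $e_k\le\epsilon$ for all $k$ and all data such that, almost surely,*

$$\limsup_k\tfrac1k\log e_k<0,\qquad d_{TV}(P_k,Q_k)\to1,\qquad \liminf_k\tfrac1k\log W_1(P_k,Q_k)>0.$$

*Hence $\mathcal E_{d_{TV}}(\epsilon)=\mathcal E_{d_H}(\epsilon)=1$ and $\mathcal E_{W_1}(\epsilon)=\infty$ for every $\epsilon>0$.*

**Proof.** See Appendix E.

**Corollary 4 (Partial observation).** *Suppose SE.O holds, $f$ is invertible with Lipschitz inverse, and $\ker H\ne\{0\}$. Then the conclusion of Theorem 3 holds, whatever the covariances $\Sigma$ and $\Gamma$.*

**Proof.** See Appendix F.

### 3.5 The threshold

**Theorem 5 (Dichotomy).** *Let $f(x)=Ax+f_0(x)$, where $f_0$ is bounded and Lipschitz and the pair $(A,H)$ is observable. Define*

$$\kappa=\sup\{\|AJz\|_H:\ z\in\operatorname{ran}A,\ \|z\|_H\le1\}\in[0,\infty].$$

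*If $\kappa\le1$, Theorem 2 applies. If $\kappa>1$, Theorem 3 applies. Consequently, for each $d\in\{d_{TV},d_H,W_1\}$, the following are equivalent:*

*(i) $\kappa\le1$;*

*(ii) $\mathcal E_d(\epsilon)\to0$ as $\epsilon\to0$;*

*(iii) for some $\epsilon>0$, every $(d_{TV},\epsilon)$-accurate method with $d_{TV}(Q_k,Q_k^*)\to0$ in probability has $d_{TV}(P_k,Q_k)\to0$ in probability.*

**Proof.** See Appendix F.

## 4 Discussion

### 4.1 Why the threshold is an operator norm

Suppose a rare event has left $Q_k^*$ concentrated at a point with large misfit $R$. At negligible cost, a method can suppress the mass near the true state and add a little mass at a point with somewhat smaller misfit. The Gaussian likelihood favors the new point by a factor $e^{cR^2}$, so that point takes over. If it predicts a later observation worse than before, the cycle repeats at a larger scale. The direction can be chosen afresh in each cycle, so the worst one-step gain decides stability, and a spectral radius below one does not suffice.

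### 4.2 The iterated logarithm

Mass of order $\epsilon$ can matter up to distance of order $\sqrt{\log(1/\epsilon)}$ from the posterior mean. Exponential forgetting absorbs such a displacement in about $\log\log(1/\epsilon)$ steps, and errors add up during that time.

### 4.3 Scope

The method in Theorem 3 is adversarial. It uses past data and one moment of the exact posterior. The theorem does not assert that a given practical algorithm diverges. It shows that a proof to the contrary must use more than the size of the incremental errors, and Theorem 1 identifies what else is needed.

Outside the class in Theorem 5, Assumptions SE.N and SE.E need not be complementary. We do not treat nonlinear observation maps, degenerate noise, or static parameters.

## 5 Application example

Online variational inference chooses $Q_k$ to maximize the evidence lower bound (ELBO)

$$\mathcal L_k=\log Z_k(Q_{k-1})-KL(Q_k\|Q_k^*).$$

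**Corollary 6.** *Suppose SE.O holds.*

*(a) If $KL(Q_k\|Q_k^*)\to0$ in probability, then $d_{TV}(P_k,Q_k)\to0$ in probability if and only if $\lim_{t\to\infty}\sup_k\mathbb P(\mathcal L_k\le-t,\ \mathcal L_k>-\infty)=0$.*

*(b) Under SE.N, if $KL(Q_k\|Q_k^*)\le\epsilon^2\le\epsilon_0^2$ always, then $\sup_k\mathbb E\,d_{TV}(P_k,Q_k)\le C\epsilon\log\log(1/\epsilon)$.*

**Proof.** Pinsker's inequality bounds $d_{TV}(Q_k,Q_k^*)$ by $KL(Q_k\|Q_k^*)^{1/2}$. In (a), $\log Z_k(Q_{k-1})-\mathcal L_k\to0$ in probability, so the stated condition is equivalent to Theorem 1(iii). Now apply Theorems 1 and 2. ∎

Thus the attained ELBO values carry information that the ELBO gaps do not. By Corollary 4, even exponentially decaying gaps are compatible with divergence.

## 6 Illustrative examples

If $H=I$ and $A$ is invertible, then $J=\Gamma S^{-1}$ and $\kappa=\|S^{-1/2}A\Gamma S^{-1/2}\|_{op}$.

| System | $\kappa$ | Stable for every method? |
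|---|---|---|
| Scalar, $H=1$ | $\lvert A\rvert\Gamma/(\Sigma+\Gamma)$ | If and only if $\lvert A\rvert\le1+\Sigma/\Gamma$ |
| $f(x)=(x_1/2+3x_2,\ x_2/2)$, $H=\Sigma=\Gamma=I$ | $>3/2$ | No |
| Quarter turn, $H=\Sigma=I$, $\Gamma=\operatorname{diag}(8,8)$ | $8/9$ | Yes |
| Quarter turn, $H=\Sigma=I$, $\Gamma=\operatorname{diag}(3,8)$ | $4/3$ | No |
| $f(x)=(x_1+x_2,\ x_2)$, $H=(1,0)$ | $\infty$ | No |

The exact Kalman filter is exponentially stable in every row (Anderson and Moore, 1979). In the second row the signal is itself stable and fully observed. The third and fourth rows show that improving a sensor can destroy the guarantee. The last row is constant-velocity tracking. Adding a bounded Lipschitz term to $f$ changes none of the verdicts.

## 7 Conclusions

For observable systems that are linear up to a bounded term, incremental errors control the long-time learning error exactly when $\kappa\le1$. They are then amplified by at most an iterated logarithm. Under partial observation with bi-Lipschitz dynamics, they do not control it. In either regime, the evidence terms determine whether a method with vanishing incremental errors merges with the exact posterior.

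## Appendix A. Comparison with existing results

For $H=I$, the condition on the data in Theorem C of Del Moral and Gerber (2026) includes $\sup_k|y_{k+1}-f(y_k)|<\infty$. For data generated by (3), this supremum is almost surely infinite.

Theorem 3 shows that their general bound for arbitrary local errors cannot be extended to such data on an infinite horizon, even in mean and even for scalar linear systems. Theorem 5 identifies, within its class, exactly when a mean bound holds. Their bound is pathwise, whereas our smaller modulus $\epsilon\log\log(1/\epsilon)$ bounds an expectation.

## Appendix B. Preliminary estimates

Let $N_k=1+|\xi_k|+|\eta_k|$. Since $Y_k=Hf(X_{k-1})+H\xi_k+\eta_k$, we have, uniformly in $x$,

$$\begin{aligned}u_k(x)&=m(X_{k-1},x)+O(N_k),\\ Jf(x)+KY_k&=X_k+J\big(f(x)-f(X_{k-1})\big)+O(N_k).\end{aligned}\tag{5}$$

If a random vector $Y\in\mathbb R^{d_y}$ has density $p$, then for any point $y_0$ and any $t,\rho>0$,

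$$\mathbb P(p(Y)\le t)\le Ct\rho^{d_y}+\mathbb P(|Y-y_0|>\rho).\tag{6}$$

**Lemma 7.**

*(a) Each of $d_{TV}(\mu T,\nu T)$, $|Z_k(\mu)-Z_k(\nu)|$, and $Z_k(\nu)\,d_{TV}(F_k\mu,F_k\nu)$ is at most $Cd_\circ(\mu,\nu)$.*

*(b) Any $\mu=F_k\nu$ has a positive density, and $\mu(B(z,1))\ge\exp\big(-C-C\int|x-z|^2d\mu\big)$ for all $z$.*

*(c) Under SE.O, for $k\ge\ell$ there is a function $\hat X_k$ of $Y_{k-\ell+1:k}$, not depending on the initial law, such that $|\hat X_k-X_k|\le C\sum_{i=k-\ell+1}^kN_i$.*

**Proof.** (a) Integrating $d_{TV}(\delta_xT,\delta_{x'}T)\le C(1\wedge|x-x'|)$ against a coupling gives the first bound. The second follows because the observation density is bounded. For the third, we use the global Lipschitz estimate of Wang and Gorodetsky (2025): reweighting probability measures $\mu',\nu'$ by a likelihood $0<h\le C_h$ gives posteriors at total variation distance at most $C_h\,d_{TV}(\mu',\nu')/\int h\,d\nu'$. Apply it to $\mu T$ and $\nu T$.

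(b) By (4), $\mu$ is the law of $U+\zeta$ with $U$ independent of $\zeta$. By Jensen's inequality, its density at $z'\in B(z,1)$ is at least $c\exp(-C\mathbb E|U-z'|^2)$. Moreover, $\mathbb E|U-z'|^2\le2+2\int|x-z|^2d\mu$.

(c) Let $j=k-\ell$ and $\bar N=N_{j+1}+\dots+N_k$. Since $f$ is Lipschitz,

$$|X_{j+i}-f^i(X_j)|+|Y_{j+i}-Hf^i(X_j)|\le C\bar N,\qquad1\le i\le\ell.\tag{7}$$

Put $s(x)=\sum_{i=1}^\ell|Y_{j+i}-Hf^i(x)|$. Then SE.O and (7) give

$$|f(x)-f(X_j)|\le C(\bar N+s(x))\qquad\text{for all }x.\tag{8}$$

Let $x$ be the first point of a fixed dense sequence with $s(x)<1+\inf s$. Then $s(x)\le1+s(X_j)\le C\bar N$. By (7) and (8), we may take $\hat X_k=f^\ell(x)$. ∎

## Appendix C. Proof of Theorem 1

Assumption SE.O is in force.

### C.1 Supporting lemmas

**Lemma 8 (Uniform forgetting).** *For every $D\ge1$ and $\delta>0$ there is $n>\ell+1$ with the following property. Let $\pi\le D\nu$ be two laws for $X_1$, and let $\pi_n,\nu_n$ be the resulting posteriors of $X_n$ given $Y_{1:n}$. If $X_1\sim\pi$, then $\mathbb E\,d_{TV}(\pi_n,\nu_n)\le\delta$.*

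**Proof.** All expectations in this proof are under $X_1\sim\nu$. Let $\phi=(d\pi/d\nu)(X_1)\in[0,D]$ and $\phi_i=\mathbb E[\phi\mid X_i,Y_{1:i}]$.

Future noise is independent of the past, so $\phi_i=\mathbb E[\phi\mid X_{i:\infty},Y_{1:\infty}]$. Thus $(\phi_i)$ is a reverse martingale, and $\sum_i\mathbb E(\phi_i-\phi_{i+1})^2\le D$. Choose $i$ with $\ell<i<n$ and

$$\mathbb E(\phi_i-\phi_{i+1})^2\le D/(n-\ell-1).$$

By independence of $\eta_{i+1}$, the variable $\phi_{i+1}$ is a function of $(X_{i+1},Y_{1:i})$. Let $t=t(Y_{1:i})$ be the average of this function over $X_{i+1}\in B(f(\hat X_i),1)$.

By Lemma 7(c), there is $\rho=\rho(D,\delta)$ with $\mathbb P(|X_i-\hat X_i|>\rho)\le\delta/(2D)$. For $x\in B(\hat X_i,\rho)$, the measure $\delta_xT$ dominates $c_\rho$ times the uniform law on $B(f(\hat X_i),1)$, where $c_\rho>0$ is deterministic. Jensen's inequality gives

$$\mathbb E(\phi_i-\phi_{i+1})^2\ge c_\rho\,\mathbb E\big[(\phi_i-t)^2\,\mathbf 1\{|X_i-\hat X_i|\le\rho\}\big].$$

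Hence $\mathbb E|\phi_i-t|\le\delta$ once $n$ is large in terms of $D$ and $\delta$. As $t$ depends only on the data, the reverse martingale property gives $\mathbb E|\phi_n-t|\le\delta$.

Let $\bar\phi=\mathbb E[\phi\mid Y_{1:n}]$. This is the likelihood ratio of the two data laws, and $d\pi_n/d\nu_n=\phi_n/\bar\phi$. The quantity to be bounded therefore equals $\frac12\mathbb E|\phi_n-\bar\phi|\le\mathbb E|\phi_n-t|$. ∎

**Lemma 9 (Merging on a finite window).** *Let $\delta>0$, and let $\omega$ be a function with $\omega(t)\to0$ as $t\downarrow0$. There are $n$ and $\beta>0$ with the following property. Let $(X_0,Q_0,\tilde Q_0)$ have any joint law and be independent of the noise. Suppose that*

$$\mathbb P(Z_i(Q_{i-1})\le t)\le\omega(t),\qquad \mathbb E\,d_\circ(Q_i,Q_i^*)\le\beta\qquad(1\le i\le n,\ t>0),$$

*and that the same holds for $(\tilde Q_i)$. Then $\mathbb E\,d_{TV}(Q_n^*,\tilde Q_n^*)\le\delta$.*

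**Proof.** It suffices to obtain the bound $10\delta$. Let $\mu_0=Q_0$, $\mu_i=F_{1:i}Q_0$, and $\Delta_i=d_{TV}(\mu_i,Q_i^*)$.

*Step 1: comparison with exact updates.* We have $\Delta_1=0$. Lemma 7(a) gives, for every $t>0$,

$$\mathbb E\Delta_{i+1}\le\omega(t)+C(\mathbb E\Delta_i+\beta)/t.$$

By induction, $\mathbb E\Delta_i\to0$ as $\beta\to0$ for each fixed $i$, uniformly over the sequences allowed. By Lemma 7(a), the same holds for $\mathbb E|Z_i(\mu_{i-1})-Z_i(Q_{i-1})|$.

*Step 2: $Q_0$ has mass near the truth.* Let $p(y\mid x)$ be the density of $Y_{1:\ell}$ given $X_0=x$. By Step 1, there is $z=z(\omega,\delta)>0$ such that, for all small $\beta$, with probability at least $1-\delta$,

$$\int p(Y_{1:\ell}\mid x)\,Q_0(dx)=\prod_{i=1}^\ell Z_i(\mu_{i-1})\ge2z.\tag{9}$$

We claim that $p(y\mid x)\le C/(1+s)$, where $s=\sum_{i=1}^\ell|y_i-Hf^i(x)|$. Indeed, $p(y\mid x)$ is the expectation of a product of bounded Gaussian densities along a signal path $X'$ started at $x$. By (7), the event $\sum_i|HX_i'-Hf^i(x)|\ge s/2$ has probability at most $C/s$. Off this event, one factor is at most $Ce^{-cs^2}$.

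By the claim and (8), there is $\rho=\rho(z,\delta)$ such that, with probability at least $1-\delta$, we have $p(Y_{1:\ell}\mid x)\le z$ whenever $|f(x)-f(X_0)|>\rho$. Together with (9), this shows that the event

$$\mathcal A=\big\{Q_0\{x:|f(x)-f(X_0)|\le\rho\}\ge z/C\big\}$$

has probability at least $1-2\delta$. This event depends only on $(X_0,Q_0)$.

*Step 3: forgetting.* Let $\pi$ be $\mathcal N(f(X_0),\Sigma)$ conditioned on the ball about $f(X_0)$ of mass $1-\delta$. On $\mathcal A$, the density of $Q_0T$ has a deterministic positive lower bound on this ball. So $\pi\le D\,Q_0T$ on $\mathcal A$, with $D=D(\omega,\delta)$.

Take $n$ from Lemma 8. Given $(X_0,Q_0)$, the true law of the data is within total variation distance $\delta$ of its law under $X_1\sim\pi$. Hence $\mathbb E\,d_{TV}(\mu_n,\pi_n)\le4\delta$. Now decrease $\beta$ so that $\mathbb E\Delta_n\le\delta$. Then $\mathbb E\,d_{TV}(Q_n^*,\pi_n)\le5\delta$. The same bound holds for $\tilde Q_n^*$, with the same $\pi_n$. ∎

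### C.2 Proof of the theorem

The evidence $Z_k(P_{k-1})$ is the conditional density of $Y_k$ given $Y_{1:k-1}$, evaluated at $Y_k$. For $k>\ell$, apply (6) conditionally, with $y_0=Hf(\hat X_{k-1})$, and use Lemma 7(c). Each of the finitely many remaining evidences is positive. Hence the exact filter satisfies (iii).

If (i) holds, Lemma 7(a) gives $Z_k(Q_{k-1})-Z_k(P_{k-1})\to0$ in probability, and (iii) follows.

If (iii) holds, fix $\delta>0$ and choose one function $\omega$ for both $(P_k)$ and $(Q_k)$. Since $d_\circ\le1$, we have $\mathbb E\,d_\circ(Q_k,Q_k^*)\to0$. For large $k$, Lemma 9 started at time $k-n$ gives $\mathbb E\,d_{TV}(P_k,Q_k^*)\le\delta$. This proves (ii).

Finally, (ii) implies (i) by the triangle inequality. ∎

## Appendix D. Proof of Theorem 2

Assumption SE.N is in force, so we take $\ell=1$. Put $\Lambda=\sqrt{\log(1/\epsilon)}$, with $\epsilon$ sufficiently small. In this appendix, "accurate" means $(d_\circ,\epsilon)$-accurate. In the lemmas, a method may start from any $Q_0$, and $\mathbb E_x$ refers to $X_0=x$. Exact updating is itself an accurate method.

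### D.1 A drift inequality for the evidence

Define $r_k\ge0$ by $Z_k(Q_{k-1})=c_Se^{-r_k^2/2}$. The probability measure $w_k\propto e^{-u_k^2/2}Q_{k-1}$ then satisfies

$$w_k(u_k>r_k+t)\le e^{-t^2/2},\qquad t\ge0.\tag{10}$$

**Lemma 10.** *There are constants $\gamma\in(0,\frac12]$ and $C_2\ge1$ such that, for every accurate method, $v_k=r_k+2C_2N_k$ satisfies*

$$v_{k+1}\le\vartheta(v_k)+3C_2N_{k+1},\qquad\text{where }\vartheta(v)=v-\gamma(v\wedge\Lambda).$$

**Proof.** Let $0\le s\le r_k$. By (10), the points $x$ with $u_k(x)\le r_k+2$ have $w_k$-mass at least $\frac12$. For such $x$, let $z$ be the orthogonal projection of $f(x)-f(X_{k-1})$ onto $V$. By (5),

$$\|z\|_H\le r_k+CN_k,\qquad Jf(x)+KY_k=X_k+Jz+O(N_k).$$

Shrink $z$ along its ray to $z'$, with $\|z'\|_H=(\|z\|_H-s)_+$. Then $|J(z-z')|\le Cs$. So the variable $\zeta$ in (4) lies in $B(J(z'-z),1)$ with probability at least $ce^{-C_1s^2}$, for a constant $C_1$.

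When it does, the point (4) equals $X_k+Jz'+O(N_k)$. By SE.N, this point belongs to

$$G=\{x^+:\ m(X_k,x^+)\le r_k-s+CN_k\}.$$

Therefore $Q_k^*(G)\ge c_1e^{-C_1s^2}$ for a constant $c_1>0$.

Choose $\gamma=1/(2+4C_1)$ and $s=2\gamma(r_k\wedge\Lambda)$. Then $e^{-C_1s^2}\ge\epsilon^{1/8}$. By the definition of $d_\circ$, the closed $1$-neighborhood $G^+$ of $G$ satisfies

$$Q_k(G^+)\ge Q_k^*(G)-\epsilon\ge\tfrac12c_1e^{-C_1s^2}.$$

On $G^+$, (5) gives $u_{k+1}\le r_k-s+C(N_k+N_{k+1})$. Restricting the evidence integral to $G^+$, we obtain

$$r_{k+1}^2\le\big(r_k-s+C(N_k+N_{k+1})\big)^2+2C_1s^2+C.$$

Since $(1+2C_1)s\le r_k$, we have $(r_k-s)^2+2C_1s^2\le(r_k-s/2)^2$. The Euclidean triangle inequality now gives

$$r_{k+1}\le\vartheta(r_k)+C_2(N_k+N_{k+1}).$$

The slope of $\vartheta$ is at least $\frac12$, so $\vartheta(r_k)+C_2N_k\le\vartheta(v_k)$. ∎

**Lemma 11.** *There is a constant $\theta>0$ such that, for each $b\ge1$, there is $b'\ge2$, independent of $\epsilon$, with the following property. If $\mathbb Ee^{\theta\Lambda v_1}\le e^{b\Lambda^2}$, then for all $k\ge1$,*

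$$\mathbb Ee^{\theta\Lambda v_k}\le e^{b'\Lambda^2},\qquad \mathbb Ev_k\le b'+b'\Lambda(1-1/b')^{k-1}.$$

**Proof.** The variable $N_{k+1}$ is independent of $v_k$, and $\mathbb Ee^{3C_2tN_{k+1}}\le e^{C_3(t+t^2)}$ for $t\ge0$. Take $\theta=\gamma/(4C_3)$ and $t=\theta\Lambda$. Since $\vartheta(v)\le\max(\Lambda,v-\gamma\Lambda)$, for large $\Lambda$ we have

$$\mathbb Ee^{tv_{k+1}}\le e^{C_3(t+t^2)}\big(e^{t\Lambda}+e^{-t\gamma\Lambda}\mathbb Ee^{tv_k}\big)\le e^{C\Lambda^2}+\tfrac12\mathbb Ee^{tv_k}.$$

This proves the first bound. That bound gives $b''=b''(b)\ge1$ with $\mathbb E[v_k\mathbf 1\{v_k>b''\Lambda\}]\le1$. For $v\le b''\Lambda$, we have $\vartheta(v)\le(1-\gamma/b'')v$. Therefore

$$\mathbb Ev_{k+1}\le(1-\gamma/b'')\mathbb Ev_k+C.$$

Jensen's inequality gives $\mathbb Ev_1\le b\Lambda/\theta$. The second bound follows after enlarging $b'$. ∎

### D.2 Recovery and accumulation

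**Lemma 12 (Recovery).** *Fix $b\ge1$. For small $\epsilon$ there is an integer $n\le C_b\log\Lambda$ with the following property. If two accurate methods start from measures that each give mass at least $\frac14$ to $B(x,b\Lambda)$, then $\mathbb E_x\,d_{TV}(Q_n^*,\tilde Q_n^*)\le\frac16$.*

**Proof.** By (5), $r_1\le C(b\Lambda+N_1)$, so Lemma 11 applies with a constant depending on $b$. Thus $\mathbb E_xr_k\le2b'$ for $k>n_1=\lceil b'\log\Lambda\rceil$, for both methods. Markov's inequality supplies a function $\omega$ for these steps that does not depend on $\epsilon$.

Apply Lemma 9 from time $n_1$, with $\delta=\frac16$. Its window length $n_2$ and tolerance $\beta$ do not depend on $\epsilon$. For $\epsilon\le\beta$, take $n=n_1+n_2$. ∎

**Lemma 13 (Linear accumulation).** *Let $X_0\sim\mu$. An accurate method with $d_\circ(Q_0,\mu)\le\epsilon$ satisfies $\mathbb E\,d_{TV}(F_{1:n}\mu,Q_n^*)\le Cn\epsilon$ for every $n\ge1$.*

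**Proof.** Put $Q_0^*=\mu$. The function $q_k(y_{1:k})=\prod_{i\le k}Z_i(Q_{i-1})$ is a probability density. Let $\mathsf P_k$ be the law of $(Y_{1:k},X_k)$, and define

$$\mathsf Q_k=q_k(y)\,dy\,Q_k^*(dx),\qquad \mathsf Q_k'=q_k(y)\,dy\,Q_k(dx).$$

Let $\mathsf K$ be the Markov kernel that moves the state and appends an observation. Then $\mathsf P_{k+1}=\mathsf P_k\mathsf K$ and $\mathsf Q_{k+1}=\mathsf Q_k'\mathsf K$. Lemma 7(a) gives $d_{TV}(\mathsf Q_k\mathsf K,\mathsf Q_k'\mathsf K)\le C\epsilon$. Since kernels do not increase total variation, $d_{TV}(\mathsf P_n,\mathsf Q_n)\le Cn\epsilon$.

Let $p_n$ be the true data density. In total variation norm,

$$p_n\|F_{1:n}\mu-Q_n^*\|\le\|p_nF_{1:n}\mu-q_nQ_n^*\|+|p_n-q_n|.$$

Integrating over $y$ bounds the required expectation by $2d_{TV}(\mathsf P_n,\mathsf Q_n)$. ∎

### D.3 Proof of parts (a) and (b)

Now let $Q_0=P_0$ and $X_0\sim P_0$. The variable $Y_1$ has sub-Gaussian tails. By (6), with $t=c_Se^{-\rho^2/2}$, so does $r_1$. Lemma 11 therefore applies with a constant $b$. In particular $\sup_k\mathbb Er_k<\infty$, which proves (b).

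*Localization.* By (5), SE.O, and Lemma 7(c), the point (4) is at distance at most

$$C_4v_k+C_4(u_k(x)-r_k)_++|\zeta|$$

from $\hat X_k$. By (10) and Lemma 11,

$$\mathbb E\int e^{\theta\Lambda|x-\hat X_k|/C_4}\,Q_k^*(dx)\le e^{C\Lambda^2}.$$

The same holds for $P_k$. Since $\epsilon=e^{-\Lambda^2}$, there is a constant $b_0\ge1$ such that $B_k=B(\hat X_k,b_0\Lambda)$ satisfies

$$\mathbb E\int_{B_k^c}(1+|x-\hat X_k|)\,(P_k+Q_k^*)(dx)\le\epsilon\qquad(k\ge1).\tag{11}$$

*Contraction over a block.* Take $n$ from Lemma 12 with $b=3b_0$. Put $D_k=d_{TV}(P_k,Q_k^*)$ and $\beta_k=(P_k+Q_k^*)(B_k^c)$. We claim that, for $j\ge1$,

$$\mathbb E[D_{j+n}\mid Y_{1:j}]\le\tfrac12D_j+2\beta_j+Cn\epsilon.\tag{12}$$

Fix $Y_{1:j}$. The claim is trivial if $\beta_j>\frac12$, so assume $\beta_j\le\frac12$. Decompose

$$P_j=\nu+P'+P'',\qquad Q_j^*=\nu+Q'+Q''.$$

Here $\nu$ is the restriction of $P_j\wedge Q_j^*$ to $B_j$, and $P'',Q''$ are the restrictions of $P_j,Q_j^*$ to $B_j^c$. The measures $P',Q'$ are supported in $B_j$, and each has mass at most $D_j$. Terms involving a zero measure are omitted below.

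For a finite measure $\mu$, let $p_\mu(y)$ be the integral against $\mu(dx)$ of the density of $Y_{j+1:j+n}$ given $X_j=x$. Let $F\mu$ be $F_{j+1:j+n}$ applied to the normalization of $\mu$. The measure $FP_j$ is a mixture of $F\nu,FP',FP''$ with weights proportional to $p_\nu,p_{P'},p_{P''}$. Hence

$$p_\nu\,d_{TV}(F\nu,FP_j)\le p_{P'}\,d_{TV}(F\nu,FP')+p_{P''}.$$

Integrate over $y$ and apply Lemma 12 at each $x\in B_j$. This and the same argument for $Q_j^*$ give

$$\begin{aligned}\int p_\nu\,d_{TV}(F\nu,FP_j)\,dy&\le\tfrac16D_j+P_j(B_j^c),\\ \int p_\nu\,d_{TV}(F\nu,FQ_j^*)\,dy&\le\tfrac16D_j+Q_j^*(B_j^c).\end{aligned}$$

Since $p_\nu\le p_{Q_j^*}$, Lemma 13 gives $\int p_\nu\,d_{TV}(FQ_j^*,Q_{j+n}^*)\,dy\le Cn\epsilon$. By the triangle inequality,

$$\int p_\nu D_{j+n}\,dy\le\tfrac13D_j+\beta_j+Cn\epsilon.$$

For $x\in B_j$, both $P_j$ and $Q_j$ give mass at least $\frac12-\epsilon\ge\frac14$ to $B(x,3b_0\Lambda)$. Lemma 12 thus also gives

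$$\int(p_{P'}+p_{P''})D_{j+n}\,dy\le\tfrac16D_j+\beta_j.$$

The true conditional data density is $p_\nu+p_{P'}+p_{P''}$. Adding the last two bounds proves (12).

*Conclusion.* By (11) and (12), $\mathbb ED_{j+n}\le\frac12\mathbb ED_j+Cn\epsilon$. Lemma 13 gives $\mathbb ED_j\le Cn\epsilon$ for $j\le n$. Therefore

$$\sup_k\mathbb ED_k\le Cn\epsilon\le C\epsilon\log\log(1/\epsilon).$$

By (2) and (11), $\mathbb EW_1(P_k,Q_k^*)\le2b_0\Lambda\,\mathbb ED_k+\epsilon$. The statements about $\mathcal E_d$ follow from (2), Jensen's inequality, and the triangle inequality. ∎

### D.4 Proof of part (c)

Here $P_k=\mathcal N(\bar x_k,\Pi_k)$. The matrices $\Pi_k$ are deterministic, and they are bounded by Lemma 7(c). By the Kalman equations, $F_{k+1}$ maps $\mathcal N(\bar x_k+e,\Pi_k)$ to $\mathcal N(\bar x_{k+1}+G_ke,\Pi_{k+1})$, where

$$G_k=\Pi_{k+1}(A\Pi_kA^\top+\Sigma)^{-1}A,\qquad G_k^{-1}=A^{-1}\big(I+(A\Pi_kA^\top+\Sigma)H^\top\Gamma^{-1}H\big).$$

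Both operator norms are bounded by a constant $b\ge2$. The ratio of the evidence of the shifted Gaussian to $Z_{k+1}(P_k)$ is a Gaussian likelihood ratio. Given $Y_{1:k}$, it has mean $1$ and second moment at most $e^{C|e|^2}$.

Let $n=\lfloor\log\Lambda/(4\log b)\rfloor$, and fix $e$ with $|e|=\Lambda^{1/2}$. Define a method by taking $Q_k$ proportional to

$$P_k+\sum_{j\le k\wedge n}\alpha_{j,k}\,\mathcal N(\bar x_k+G_{k-1}\cdots G_je,\ \Pi_k).$$

Component $j$ is inserted at step $j$ with shift $e$ and weight $\alpha_{j,j}=\epsilon$. Afterwards it is updated exactly, so its weight is multiplied by the evidence ratio. The total mass before each insertion is at least one, so the method is $(d_{TV},\epsilon)$-accurate.

Up to time $n$, all shifts have length in $[\Lambda^{1/4},\Lambda^{3/4}]$. Thus $U=\sum_j\alpha_{j,n}$ satisfies, for small $\epsilon$,

$$\mathbb EU=n\epsilon,\qquad \mathbb EU^2\le n^2\epsilon^2e^{Cn\Lambda^{3/2}}\le n\epsilon/2.$$

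The ball $B(\bar x_n,\Lambda^{1/4}/2)$ has $P_n$-mass at least $\frac34$, and mass at most $\frac14$ under each added component. It follows that

$$\mathbb E\,d_{TV}(P_n,Q_n)\ge\tfrac12\,\mathbb E\frac U{1+U}\ge\tfrac12(\mathbb EU-\mathbb EU^2)\ge\tfrac14n\epsilon.\qquad∎$$

## Appendix E. Proof of Theorem 3

Let $q=\lambda^{1/3}$, let $L\ge1$ be a Lipschitz constant of $Jf$, and put $M_1=L^{n_0}M+1$. For fixed $R$, the admissible choices in SE.E form a nonempty compact set with closed graph in $x$, so they can be made measurably. Throughout, $R$ is sufficiently large in terms of the model.

### E.1 A cheap perturbation

Say that $\mu$ is *$(a,\rho)$-concentrated at level $R$* if

$$\int_{|x-a|>\rho}|x-a|^2\,\mu(dx)\le R^{-4}.$$

Define

$$\mathcal T_R(\mu;a,\rho,x')=(1-R^{-3}-e^{-R^3})\,\mu(\cdot\mid B(a,\rho))+R^{-3}\mu(\cdot\mid B(x',1))+e^{-R^3}\mu.\tag{13}$$

**Lemma 14.** *Let $\mu=F_k\nu$ be $(a,\rho)$-concentrated at level $R$, with $1\le\rho\le R$ and $|x'-a|\le2M_1R$. Then all five discrepancies in the definition of $e_k$, between $\mu$ and $\mu'=\mathcal T_R(\mu;a,\rho,x')$, are at most $C/R$.*

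**Proof.** Let $B=B(a,\rho)$. We have $\mu(B^c)\le R^{-4}$ and $\int|x-x'|^2d\mu\le CR^2$. Convexity and (2) give

$$d_H^2(\mu,\mu')\le d_{TV}(\mu,\mu')\le2R^{-3},$$

$$W_1(\mu,\mu')\le\rho\,\mu(B^c)+R^{-4}+R^{-3}\cdot CR\le CR^{-2}.$$

By Lemma 7(b), $\mu(B(x',1))\ge e^{-CR^2}$. Convexity therefore gives

$$KL(\mu'\|\mu)\le-\log\mu(B)+R^{-3}\cdot CR^2\le C/R.$$

Finally, $d\mu'/d\mu$ is at least $1-2R^{-3}$ on $B$ and at least $e^{-R^3}$ everywhere. Hence

$$KL(\mu\|\mu')\le-\log(1-2R^{-3})+R^3\mu(B^c)\le C/R.\qquad∎$$

### E.2 Rounds

The method keeps a *guess* $g_j$ of $X_j$, specified in Section E.3. A *round* at level $R$ begins at a time $k$ with a center $a$. Its entry test is

$$Q_k^*\text{ is }(a,R^{2/3})\text{-concentrated at level }R,\qquad |a-g_k|\le M_1R,\qquad m(g_k,a)\ge qR.\tag{14}$$

If the test is passed, take $x'$ and $n\le n_0$ from SE.E, applied to $(g_k,R)$, and output

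$$Q_k=\mathcal T_R(Q_k^*;a,R^{2/3},x').$$

Set $a_0=x'$, $\rho_0=1$, and

$$a_i=Jf(a_{i-1})+KY_{k+i},\qquad \rho_i=L\rho_{i-1}+\sqrt R\qquad(1\le i\le n).$$

Note that $\rho_i=O(\sqrt R)$. For $1\le i<n$, test whether $Q_{k+i}^*$ is $(a_i,\rho_i)$-concentrated at level $R$. If it is, output $Q_{k+i}=\mathcal T_R(Q_{k+i}^*;a_i,\rho_i,a_i)$. At time $k+n$ the next round begins, at level $qR$ and with center $a_n$.

**Lemma 15.** *Fix a constant $C_0$. Suppose that (14) holds, that $N_{k+i}\le\sqrt R$ for $1\le i\le n$, and that $|g_j-X_j|\le C_0\sqrt R$ for $j=k$ and $j=k+n$. For large $R$, all tests in the round and the entry test of the next round are passed. Moreover, $|a_i-X_{k+i}|\ge cR$ for $1\le i\le n$.*

**Proof.** *Positions.* Let $(x_i,x_i')=\Psi^i(g_k,x')$. By (3) and (5),

$$(X_{k+i},a_i)=\Psi(X_{k+i-1},a_{i-1})+O(\sqrt R).$$

Since $\Psi$ is Lipschitz,

$$(X_{k+i},a_i)=(x_i,x_i')+O(\sqrt R),\qquad0\le i\le n.\tag{15}$$

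Each application of $\Psi$ multiplies the distance between the coordinates by at most $L$. As $|x_0-x_0'|\le MR$ and $m(x_n,x_n')\ge\lambda R$, it follows that

$$cR\le|x_i-x_i'|\le L^{n_0}MR.$$

With (15), this proves the last assertion. It also gives

$$|a_n-g_{k+n}|\le M_1R,\qquad m(g_{k+n},a_n)\ge q^3R-O(\sqrt R)\ge q^2R.$$

These imply the last two conditions of (14) at level $qR$.

*Concentration.* Suppose the tests up to time $k+i$ have been passed, where $0\le i<n$. Write $u=u_{k+i+1}$ and $w\propto e^{-u^2/2}Q_{k+i}$. We claim that

$$\int_{|x-a_i|>\rho_i}(1+|x-a_i|^2)\,w(dx)\le e^{-R}.\tag{16}$$

The ball $B(a_i,1)$ has $Q_{k+i}$-mass at least $R^{-3}$. On this ball $u\le CR$, by (5) and (15). So the normalizing constant of $w$ is at least $e^{-CR^2}$, and the third term of (13) contributes at most $CR^2e^{CR^2-R^3}$ to (16). The second term contributes nothing. Neither does the first when $i\ge1$.

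When $i=0$, we have $u\le R+O(\sqrt R)$ on $B(x',1)$, and $u\ge qR-O(R^{2/3})$ on $B(a,R^{2/3})$. The first term then contributes at most

$$CR^5\exp\big(-\tfrac12(q^2-1)R^2+O(R^{5/3})\big).$$

This proves (16).

By (4), a sample from $Q_{k+i+1}^*$ is at distance at most $L|x-a_i|+|\zeta|$ from $a_{i+1}$, where $x\sim w$. This distance can exceed $\rho_{i+1}$ only if $|x-a_i|>\rho_i$ or $|\zeta|>\sqrt R$. By (16) and the Gaussian tail of $\zeta$,

$$\int_{|x-a_{i+1}|>\rho_{i+1}}|x-a_{i+1}|^2\,Q_{k+i+1}^*(dx)\le e^{-cR}\le(qR)^{-4}.$$

The concentration tests follow by induction. For the final one, note that $\rho_n\le(qR)^{2/3}$. ∎

### E.3 The method

Put $U_k(\mu)=\int|x-\hat X_k|^{10}\mu(dx)$. Let $\bar U$ be the tenth moment of the upper bound in Lemma 7(c). Choose $R_0$ large, in particular so that the bound $C/R_0$ of Lemma 14 is at most $\epsilon$.

The method is initially *idle*, and outputs $Q_k=Q_k^*$ while idle. An *attempt* begins at the first idle step $\tau\ge\ell$ at which

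$$U_\tau(P_\tau)\le3\bar U\qquad\text{and}\qquad U_\tau(Q_\tau^*)\le3\bar U.\tag{17}$$

The attempt consists of successive rounds at levels $R_t=q^tR_0$, for $t=0,1,\dots$. The first center is $a=\hat X_\tau$. The first guess $g_\tau$ is the point $x^\circ$ given by SE.E for $(a,R_0)$. Later guesses are

$$g_{\tau+i}=f^i(g_\tau)\quad(i<\ell),\qquad g_{\tau+i}=\hat X_{\tau+i}\quad(i\ge\ell).$$

If a test fails at step $k$, the attempt ends. The method outputs $Q_k=Q_k^*$ and is idle again from step $k+1$.

The first entry test is always passed. Its position conditions follow from the choice of $x^\circ$, and (17) bounds the relevant tail integral by $3\bar UR_0^{-16/3}\le R_0^{-4}$.

Every perturbation is made only after the corresponding test is passed. Hence Lemma 14 gives $e_k\le C/R_t\le\epsilon$ in round $t$, for all data. At all other steps $e_k=0$.

### E.4 Almost sure divergence

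*Step 1: idle periods are finite.* Fix $\sigma\ge1$ and condition on $Y_{1:\sigma}$. If the method stays idle from $\sigma$ onward, then $Q_k^*=\mu_k:=F_{\sigma+1:k}Q_\sigma^*$ for $k>\sigma$.

Let $\mathbb P'$ be the law of the future data when $X_\sigma\sim Q_\sigma^*$. Under this law, $\mu_k$ is the exact posterior. Lemma 7(c) and Markov's inequality give

$$\mathbb P'\big(U_{k+\ell}(\mu_{k+\ell})>3\bar U\ \big|\ Y_{1:k}\big)\le\tfrac13\qquad(k\ge\sigma).$$

By the strong law for bounded martingale differences, the times $k\in\sigma+\ell\mathbb N$ with $U_k(\mu_k)>3\bar U$ have upper frequency at most $\frac13$, $\mathbb P'$-almost surely.

Lemma 7(b) gives $P_\sigma\ll Q_\sigma^*$. The true law of the future data is therefore absolutely continuous with respect to $\mathbb P'$, and the frequency bound also holds under the true law. The same bound holds for $U_k(P_k)$. So both quantities are at most $3\bar U$ at infinitely many common times, and the method cannot stay idle.

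*Step 2: some attempt never ends.* For an attempt beginning at $\tau$, consider the event

$$|X_\tau-g_\tau|\le1\qquad\text{and}\qquad N_{\tau+i}^2\le R_0\,q^{i/n_0-1}\ \text{ for all }i\ge1.\tag{18}$$

The time $\tau$ is a stopping time of the data. Given $Y_{1:\tau}$, the first condition has probability $P_\tau(B(g_\tau,1))\ge e^{-CR_0^2}$, by (17) and Lemma 7(b). The second condition is independent of the past, and has probability at least $\frac12$ for large $R_0$.

Round $t$ ends by time $\tau+n_0(t+1)$. On (18), all noise sizes after $\tau$ and up to this time are at most $\sqrt{R_t}$. By the Lipschitz property of $f$ and Lemma 7(c), the guesses then have error at most $C_0\sqrt{R_t}$, for a model constant $C_0$. Lemma 15 shows by induction that no test fails.

Each attempt therefore lasts forever with conditional probability at least $\frac12e^{-CR_0^2}$. Together with Step 1, this shows that almost surely some attempt never ends.

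*Step 3: the final attempt.* In this attempt, the level at time $k$ is at least $R_0q^{(k-\tau)/n_0-1}$. By Lemma 14, $e_k$ decays exponentially.

For $k\ge\ell$, we have $\mathbb E\int|x-X_k|^2P_k(dx)\le2\mathbb E|X_k-\hat X_k|^2\le C$. By the Borel–Cantelli lemma, almost surely, for all large $k$,

$$N_k\le k,\qquad\int|x-X_k|^2P_k(dx)\le k^2.\tag{19}$$

The levels grow exponentially, so Lemma 15 applies to every sufficiently late round, whether or not (18) occurred.

Consider such a round, at level $R$ and beginning at time $k$, and let $1\le i\le n$. The measure $Q_{k+i}^*$ has its mean, and all but $R^{-4}$ of its mass, within $O(R^{2/3})$ of $a_i$. Also $|a_i-X_{k+i}|\ge cR$. Comparing with (19), we find that $d_{TV}(P_k,Q_k^*)\to1$ and that the distance between the two means grows at least exponentially.

Since $e_k\to0$, the asserted limits hold for $Q_k$. The values of $\mathcal E_d$ follow from (2) and Fatou's lemma. ∎

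## Appendix F. Proofs of Corollary 4 and Theorem 5

### F.1 Proof of Corollary 4

We verify SE.E with $\lambda=2$, $n_0=\ell$, and $R_*=1$.

Since $f$ is unbounded, SE.O forces $H\ne0$. Fix $z^\circ$ with $\|z^\circ\|_H=2$, and take $x^\circ=f^{-1}(f(x)+Rz^\circ)$. Then $m(x,x^\circ)=2R$.

Next take $z\in\ker H$ with $|z|=M_0R$, where $M_0$ is chosen below, and let $x'=f^{-1}(f(x)+z)$. Then $m(x,x')=0$. Since $f^{-1}$ is Lipschitz, both $x^\circ$ and $x'$ lie in $B(x,MR)$ for some $M=M(M_0)$.

Write $(x_i,x_i')=\Psi^i(x,x')$, and suppose that $m(x_i,x_i')<2R$ for all $0\le i<\ell$. We have $x_i=f^i(x)$ and

$$x_{i+1}'=f(x_i')-KH\big(f(x_i')-f(x_i)\big)=f(x_i')+O(R).$$

By induction, $|x_i'-f^i(x')|\le CR$. Hence $|Hf^{i+1}(x')-Hf^{i+1}(x)|\le CR$ for $0\le i<\ell$, with $C$ independent of $M_0$. Assumption SE.O now gives $M_0R=|z|\le CR$, which is false for large $M_0$. So $m(x_n,x_n')\ge2R$ for some $1\le n<\ell$. ∎

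### F.2 Proof of Theorem 5

For each fixed $i$, we have $f^i(x')-f^i(x)=A^i(x'-x)+O(1)$. Observability gives $|Ae|\le C\sum_{i=1}^{d_x}|HA^ie|$ for all $e$. Hence SE.O holds with $\ell=d_x$.

*Case $\kappa\le1$.* Let $V=\operatorname{ran}A$. By homogeneity, $\|AJz\|_H\le\|z\|_H$ for all $z\in V$. If $z\in V\cap\ker H$, then $Jz=z$, so $HAz=0$. Thus $V\cap\ker H$ is an $A$-invariant subspace of $\ker H$, and it is zero by observability. Since $f_0$ is bounded, the other conditions of SE.N follow.

*Case $\kappa>1$.* After rescaling, there are a vector $e$ and a number $\lambda$ with

$$\|Ae\|_H<1<\lambda<\|AJAe\|_H.$$

Take $x'=x+Re$ and $x^\circ=x+RJAe$. Uniformly in $x$,

$$m(x,x')=R\|Ae\|_H+O(1),$$

while both $m(\Psi(x,x'))$ and $m(x,x^\circ)$ equal $R\|AJAe\|_H+O(1)$. So SE.E holds with $n_0=1$.

In the first case, (ii) follows from Theorem 2(a), and (iii) follows from Theorems 2(b) and 1. In the second case, Theorem 3 shows that both fail. ∎
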